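# The Statistical Price of Exact Contextual Reserve Price Optimization in Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove lower bounds on the revenue lost when a linear reserve price model with $d$ features is fitted to $n$ auctions by exact maximization of training revenue, as in the mixed-integer program of Huchette, Lu, Esfandiari and Mirrokni.

First, we hold arbitrary contexts and second bids fixed and allow arbitrary independent atomless top bids. In expectation, total training revenue overstates the revenue on redrawn top bids by at least the true revenue of the impressions that the fitted model prices exactly at their top bid. This inequality is sharp. If the bounds on the coefficients are inactive, there are at least $d$ such impressions. The optimizer then stays at least $d/(2n)$ times the smallest mean top bid below the perfect information bound, however predictable the bids are. It can earn less than using no reserve.

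Second, we consider fresh contexts satisfying an $L_1$–$L_2$ norm equivalence, with $n\ge Cd$ and sufficiently wide coefficient bounds. Under multiplicative uniform noise of arbitrarily small width and a margin $\alpha$ between the two bids, the regret is $\Omega(\min\{\alpha,d/n\})$. Under density and curvature conditions, the expected regret is $\Theta((d/n)^{2/3})$ on every instance, with no logarithmic factors. In the multiplicative model, rescaled least squares does better by unbounded factors in both regimes.

## 1 Introduction

An ad exchange chooses a reserve price for each impression from its context, before any bids arrive. In a second-price auction with top bid $b^{(1)}$ and second bid $b^{(2)}$, where $0\le b^{(2)}\le b^{(1)}$, the reserve $v$ earns
$$r(v;b^{(1)},b^{(2)})=\max\{v,b^{(2)}\}\,\mathbf 1\{v\le b^{(1)}\}.$$
Given $n$ past auctions with contexts $w^i\in\mathbb R^d$, Huchette, Lu, Esfandiari and Mirrokni [11] fit a linear model by solving
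$$\max_{\beta\in X}\ R_n(\beta):=\frac1n\sum_{i=1}^n r(w^i\cdot\beta;b_i^{(1)},b_i^{(2)}),\qquad X=[L,U]^d. \tag{1}$$
Their mixed-integer program (MIP) represents the discontinuity of $r$ exactly, and it performs well in their experiments.

The same experiments show a persistent drop from training to test revenue. On synthetic data with $d=50$ and $n=1000$, the drop lies between $0.038$ and $0.053$ in all four configurations, whatever the noise level. These numbers are close to $d/n=0.05$.

We show that a loss of this order belongs to the optimum of (1) itself, so stronger formulations and faster solvers cannot remove it. An optimum raises prices until they touch $d$ training bids. At each of these, the slightest decrease of the bid loses the whole sale.

Call impression $i$ *tight* for $\beta$ if $w^i\cdot\beta=b_i^{(1)}$. The *exact optimizer* $\hat\beta$ is the lexicographically largest maximizer of (1). It exists because $R_n$ is upper semicontinuous and $X$ is compact.

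### 1.1 Our Results

**Overfitting on arbitrary contexts (Section 2).** Fix the contexts and second bids, and let the top bids be independent and atomless. Theorem 1 shows that
$$\mathbb E[\text{total training revenue}-\text{total true revenue}]\ \ge\ \mathbb E[\text{true revenue of the tight impressions}].$$
Here true revenue is the expected revenue when the top bids are redrawn. The theorem requires no linear model for the bids, no smoothness and no relation between $n$ and $d$. Its constant is optimal. If the box is inactive, at least $d$ impressions are tight. As a consequence, on any full-rank set of contexts where a linear model predicts the top bids almost perfectly, a small margin between the two bids can make exact optimization worse than using no reserve.

**Regret on fresh contexts (Section 3).** For i.i.d. contexts with an $L_1$–$L_2$ norm equivalence and $n\ge Cd$, we prove two bounds. Both apply to every box containing a specified neighborhood of the best model.

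- Under multiplicative uniform noise of width $\sigma$ and bid margin $\alpha$, the regret is $\Omega(\min\{\alpha,d/n\})$ with probability $0.9$, uniformly as $\sigma\to0$.
- Under density and curvature conditions, the expected regret is $\Theta((d/n)^{2/3})$. The lower bound also covers solutions within a small multiple of $(d/n)^{2/3}$ of optimal.

**The loss is avoidable (Section 3.3).** In the multiplicative model, least squares followed by rescaling has expected regret $O(\sigma^{2/3}+e^{-cn})$ in the first regime and $O(d/n+(\log n/n)^{2/3})$ in the second.

### 1.2 Related Work

**Reserve price optimization.** Mohri and Medina [19] give generalization upper bounds and a continuous surrogate for (1). Liu, Paes Leme and Schneider [17] give hardness results and an additive approximation scheme for linear pricing. Medina and Vassilvitskii [18] reduce reserve pricing to regression, and our comparison estimator follows that idea.

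Without contexts, Huang, Mansour and Roughgarden [10] determine sample complexities for standard classes of distributions. Babaioff et al. [1] and Hanneke et al. [8] exhibit pathologies of empirical revenue maximization. Xie, Zhu and Shishkin [23] prove minimax lower bounds for pricing with covariates. Our bounds concern the estimator (1), hold instance by instance, and track the dimension.

**Optimism and active constraints.** Measuring overfitting by redrawing responses at fixed covariates is classical; see Efron [6]. In quantile regression, the number of interpolated points serves as the degrees of freedom [16]. For convex programs with sampled constraints and a fixed objective, active constraints control out-of-sample violations [3, 7]. These are the closest antecedents of Theorem 1. They do not apply to (1), which is discontinuous and chooses which sales to give up.

**Cube-root asymptotics.** The exponent $2/3$ in fixed dimension goes back to Kim and Pollard [12]. Horowitz [9] showed that smoothing improves the corresponding rate for the maximum score estimator. Mukherjee, Banerjee and Ritov [20] give upper bounds for that estimator, and minimax lower bounds, in growing dimension. Theorem 3 gives matching bounds for (1) on each instance, uniformly in the dimension. Its proof compares a global maximum with localized maxima, as in Chatterjee [4], and counts configurations by their defining constraints, as in Clarkson and Shor [5].

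## 2 Overfitting on arbitrary contexts

In this section the contexts $w^i$ and second bids $b_i^{(2)}$ are fixed. If they are random, the results apply conditionally on them. The top bids $b_i^{(1)}\ge b_i^{(2)}$ are independent and have atomless distributions, possibly all different, with finite means $m_i$. Define
$$\rho_i(v)=\mathbb E\,r(v;b_i^{(1)},b_i^{(2)}),\qquad \bar R(\beta)=\frac1n\sum_{i=1}^n\rho_i(w^i\cdot\beta).$$
Let $\mathcal T$ be the set of impressions tight for $\hat\beta$, and let $s$ be the number of coordinates of $\hat\beta$ equal to $L$ or $U$.

**Lemma 1.** *For every data set, the contexts in $\mathcal T$ span a space of dimension at least $d-s$.*

**Theorem 1.** *The exact optimizer satisfies*
$$\mathbb E\big[R_n(\hat\beta)-\bar R(\hat\beta)\big]\ \ge\ \frac1n\,\mathbb E\sum_{i\in\mathcal T}\rho_i(w^i\cdot\hat\beta). \tag{2}$$

All proofs appear in Appendix A. The idea here is to compare two independent draws of one top bid. If the optimizer is tight at the lower draw, then at the higher draw it must set a price that the lower draw would reject. This holds even when the optimizer jumps between distant local maxima.

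Let $\mathrm{UB}=\frac1n\sum_i m_i$ be the expected perfect information bound.

**Corollary 1.** *We have*
$$\mathrm{UB}-\mathbb E\bar R(\hat\beta)\ \ge\ \frac1{2n}\,\mathbb E\sum_{i\in\mathcal T}m_i\ \ge\ \frac{d-\mathbb Es}{2n}\,\min_i m_i.$$

The right side does not shrink when the bids become more predictable.

**Proposition 1.** *Suppose the contexts span $\mathbb R^d$, and $\beta^\circ$ is an interior point of $X$ with $\mu_i:=w^i\cdot\beta^\circ\ge1$ for all $i$. Let $b_i^{(2)}=\mu_i-\alpha$ with $0<\alpha<1$, and let $b_i^{(1)}$ have any atomless distribution on $[\mu_i,\mu_i+\sigma]$. For all sufficiently small $\sigma>0$,*
$$\mathbb E\bar R(\hat\beta)\le\bar R(\beta^\circ)+\sigma-\frac d{2n}.$$
*In particular, if also $\alpha+\sigma<d/(2n)$, the exact optimizer earns less in expectation than using no reserve.*

At $\sigma=0$ the optimizer recovers $\beta^\circ$ and loses nothing. Its expected revenue is therefore discontinuous in the noise level.

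### 2.1 The tightness of the bound

**Proposition 2.** *For all positive integers $d$ and $m$, there are instances with $n=dm$ on which both sides of (2) tend to $d/(n+d)$. For $m=1$, all three expressions in Corollary 1 tend to $1/2$.*

### 2.2 Other model classes

The proof of Theorem 1 does not use linearity. It applies to any compact parameter set with continuous price maps, including when a continuous penalty independent of the top bids is subtracted from the objective.

For example, it applies to exactly optimized decision trees, a direction proposed in [11]. Suppose the leaves carry constant prices in an interval $[0,U]$ with $U$ above all bids. Every nonempty leaf then contains a tight impression. Otherwise its price could be raised at no loss or, if the leaf sells nothing, lowered at a profit. The number of nonempty leaves thus takes the role of $d$.

## 3 Regret on fresh contexts

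Now the triples $(w,b^{(1)},b^{(2)})$ are i.i.d. Write $R(\beta)=\mathbb E R_n(\beta)$, let $\beta^*$ maximize $R$ over $\mathbb R^d$, and put
$$\operatorname{Reg}(\beta)=R(\beta^*)-R(\beta),\qquad \|u\|=(\mathbb E(w\cdot u)^2)^{1/2},\qquad B(\delta)=\{\beta:\|\beta-\beta^*\|\le\delta\}.$$

**Assumption 1.** The matrix $\mathbb E ww^\top$ is finite and nonsingular, and $\|u\|\le K\,\mathbb E|w\cdot u|$ for all $u$.

For an intercept together with independent random signs, Khintchine's inequality gives an absolute constant $K$. In that case $B(\delta)\subseteq[-T,T]^d$ whenever $T\ge\|\beta^*\|_\infty+\delta$.

We say that the bids follow the *multiplicative model* if
$$(b^{(1)},b^{(2)})=\mu\cdot(\xi_1,\xi_2),\qquad \mu=w\cdot\beta^\circ\in[1,2]\ \text{ almost surely},$$
where $(\xi_1,\xi_2)$ is independent of $w$. Let $p^*$ maximize $\rho(p)=\mathbb E\,r(p;\xi_1,\xi_2)$. Since $r$ is homogeneous, $\beta^*=p^*\beta^\circ$ is optimal among all pricing rules, linear or not.

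Throughout, $c$ and $C$ are positive constants that may change between occurrences. They depend only on $K$ and, where it is used, on the constant $A$ of Assumption 2.

### 3.1 Predictable bids

**Theorem 2.** *Suppose Assumption 1 and the multiplicative model hold. Let $\xi_1$ be uniform on $[1,1+\sigma]$ and let $\xi_2\le1-\alpha$, where $0<\sigma\le1/4$ and $0<\alpha\le1$. If $n\ge Cd$, then with probability at least $0.9$, the bound*
$$\operatorname{Reg}(\beta)\ge c\min\{\alpha,d/n\}$$
*holds simultaneously for*

*(a) every $\beta$ with $R_n(\beta)\ge R_n(\beta^*)$ whose tight contexts span at least $d/2$ dimensions;*

*(b) the exact optimizer over every box containing $B(d/n)$.*

The constant does not depend on $\sigma$. Part (a) does not require global optimality, so it can also apply to a solver stopped at a time limit.

### 3.2 Smooth bids

**Assumption 2.** For some $A\ge1$, the following hold.

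1. Almost surely, $b^{(1)}\le A$ and $w\cdot\beta^*\ge2/A$.
2. Given $w$, the top bid has a density that is at most $A$ everywhere and at least $1/A$ within distance $1/A$ of $w\cdot\beta^*$.
3. For all $u$, we have $A^{-1}\min\{\|u\|^2,1\}\le\operatorname{Reg}(\beta^*+u)\le A\|u\|^2$.

This does not require the best pricing rule to be linear. For an example, take the multiplicative model with two independent bidders uniform on $[0,1]$. Then $\rho(1/2)-\rho(p)=(p-\frac12)^2(4p+1)/3$ on $[0,1]$, and Assumption 2 follows from Assumption 1 through inequality (3) in the Appendix.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $n\ge Cd$. Put $\varepsilon=(d/n)^{2/3}$.*

*(a) Every estimator $\tilde\beta$ with $R_n(\tilde\beta)\ge\max_{B(\sqrt\varepsilon)}R_n-c\varepsilon$ almost surely has $\mathbb E\operatorname{Reg}(\tilde\beta)\ge c\varepsilon$.*

*(b) Every estimator $\tilde\beta$ with $R_n(\tilde\beta)\ge R_n(\beta^*)$ almost surely has $\mathbb E\operatorname{Reg}(\tilde\beta)\le C\varepsilon$.*

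*Hence the exact optimizer over any box containing $B(\sqrt\varepsilon)$ has expected regret $\Theta((d/n)^{2/3})$.*

In Theorems 2 and 3 the box may depend on the data. Tuning it by validation, as in [11], does not escape the lower bounds as long as the selected box contains the stated ball.

### 3.3 A regression baseline

Let $\beta_{\rm LS}$ be the least-squares fit of $b^{(1)}$ on $w$, computed from the first $\lfloor n/2\rfloor$ samples.

**Proposition 3.** *Suppose Assumption 1 and the multiplicative model hold, and $n\ge Cd$.*

*(a) In the setting of Theorem 2, the model $(1-\sigma^{2/3})\beta_{\rm LS}$ has expected regret at most $C\sigma^{2/3}+2e^{-cn}$.*

*(b) Under Assumption 2, choose $q\in\{0,1/n,2/n,\dots,n\}$ to maximize the revenue of $q\beta_{\rm LS}$ on the remaining samples. The resulting model has expected regret at most $C\big(d/n+(\log n/n)^{2/3}\big)$.*

In the smooth multiplicative model, exact optimization is therefore worse by a factor of at least $c\min\{(n/d)^{1/3},(d/\log n)^{2/3}\}$. The baseline uses the multiplicative structure, and part (a) also uses $\sigma$. We do not claim that it is better on arbitrary data.

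## 4 Comparison with the computational study

If $d$ impressions are tight and they earn average revenue, the right side of (2) is $d/n$ times the true revenue. The table compares this quantity with the synthetic MIP results in [11, Table 1].

| Configuration | Train | Test | Difference | $(d/n)\times$ test |
|---|---|---|---|---|
| Baseline | 0.962 | 0.924 | 0.038 | 0.046 |
| High noise | 0.907 | 0.858 | 0.049 | 0.043 |
| Low correlation | 0.942 | 0.889 | 0.053 | 0.044 |
| Low margin | 0.964 | 0.921 | 0.043 | 0.046 |

This comparison is illustrative. Those experiments use fresh contexts and second bids, a tuned box and a time limit, so Theorem 1 does not apply to them literally. The agreement suggests that tight impressions account for much of the observed drop.

## 5 Conclusion and Future Directions

Exact revenue maximization pays for every impression that it prices at the top bid. We proved a sharp form of this statement for fixed contexts and second bids, and regret bounds for fresh contexts under regularity assumptions. It remains open whether (2) holds, up to a constant, for fresh contexts from an arbitrary distribution. It would also be useful to know how much of the loss a safety margin inside the MIP can recover when the linear model is misspecified.

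## A Deferred Proofs

### A.1 Proof of Lemma 1

Let $S$ be the set of impressions sold by $\hat\beta$, and let
$$Q=\{\beta\in X:w^i\cdot\beta\le b_i^{(1)}\text{ for all }i\in S\}.$$
The function $\phi(\beta)=\sum_{i\in S}\max\{w^i\cdot\beta,b_i^{(2)}\}$ is convex. It satisfies $\phi\le nR_n$ on $Q$, with equality at $\hat\beta$.

Suppose $\hat\beta$ is the midpoint of two distinct points of $Q$. By convexity both maximize $R_n$, and one of them is lexicographically larger than $\hat\beta$. This is a contradiction, so $\hat\beta$ is a vertex of $Q$. Its active constraints have rank $d$, and only $s$ of them come from $X$. ∎

### A.2 Proof of Theorem 1

Fix $i$ and condition on all other top bids. When the top bid of impression $i$ is $a$, write $F_a$ for the objective $nR_n$, write $\beta(a)$ for the exact optimizer, and put
$$v(a)=w^i\cdot\beta(a),\qquad r_a(v)=r(v;a,b_i^{(2)}).$$
Let $a,a'$ be independent copies of $b_i^{(1)}$. The contribution of impression $i$ to $n$ times the left side of (2) is
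$$\Gamma_i=\mathbb E\big[r_a(v(a))-r_{a'}(v(a))\big].$$

For $a<a'$, define $\Delta(v)=r_{a'}(v)-r_a(v)$. Since $a\ge b_i^{(2)}$, we have $\Delta(v)=v\,\mathbf 1\{a<v\le a'\}$. Exchanging $a$ and $a'$ on the event $a>a'$ gives
$$\Gamma_i=\mathbb E\Big[\big(\Delta(v(a'))-\Delta(v(a))\big)\mathbf 1\{a<a'\}\Big].$$

Fix $a<a'$. Since $F_{a'}(\beta)=F_a(\beta)+\Delta(w^i\cdot\beta)$, optimality in the two problems gives
$$\Delta(v(a'))-\Delta(v(a))\ \ge\ F_a(\beta(a))-F_a(\beta(a'))\ \ge\ 0.$$
So the integrand is nonnegative. If it is zero, both $\beta(a)$ and $\beta(a')$ maximize both objectives. The tie-breaking rule then forces $\beta(a)=\beta(a')$.

Now suppose $v(a)=a$, so that $\Delta(v(a))=0$. If the integrand is zero, then $v(a')=a$. This event has probability zero, because $a$ is atomless and independent of $v(a')$. Otherwise the integrand equals $v(a')$, which exceeds $a$. Hence
$$\Gamma_i\ \ge\ \mathbb E\big[a\,\mathbf 1\{v(a)=a\}\,\mathbf 1\{a<a'\}\big]=\mathbb E\big[\mathbf 1\{v(a)=a\}\,\rho_i(a)\big],$$
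where we used $\rho_i(a)=a\Pr[a'>a\mid a]$. Average over the other bids and sum over $i$. ∎

### A.3 Proof of Corollary 1

Write $\hat\rho_i=\rho_i(w^i\cdot\hat\beta)$ and $G=\mathbb E\sum_i(m_i-\hat\rho_i)=n(\mathrm{UB}-\mathbb E\bar R(\hat\beta))$. Since $\mathbb ER_n(\hat\beta)\le\mathrm{UB}$, Theorem 1 gives $G\ge\mathbb E\sum_{i\in\mathcal T}\hat\rho_i$. Since $\hat\rho_i\le m_i$ for every $i$, we also have $G\ge\mathbb E\sum_{i\in\mathcal T}(m_i-\hat\rho_i)$. Add the two inequalities and apply Lemma 1. ∎

### A.4 Proof of Proposition 1

The optimizer earns at least $\sum_i\mu_i$ in total on the training data, and at most $\mu_i+\sigma$ from impression $i$. It therefore earns at least $\mu_i-n\sigma$ from each impression $i$.

If $n\sigma<\alpha$, this exceeds $b_i^{(2)}$, so the amount earned is the reserve itself. Thus $|w^i\cdot(\hat\beta-\beta^\circ)|\le n\sigma$ for all $i$. The contexts span $\mathbb R^d$, so $\hat\beta$ is interior to $X$ for small $\sigma$, and $s=0$.

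Apply Corollary 1 with $m_i\ge1$ and $\mathrm{UB}\le\bar R(\beta^\circ)+\sigma$. Using no reserve earns $\bar R(\beta^\circ)-\alpha$. ∎

### A.5 Proof of Proposition 2

Use each unit vector of $\mathbb R^d$ as the context of $m$ impressions. Take $X=[0,2]^d$, second bids equal to zero, and top bids uniform on $[1,1+\sigma]$ with $\sigma<1/m$.

Since $(m-1)(1+\sigma)<m$, the optimal price in each group is its lowest bid. A redrawn bid falls below this price with probability $1/(m+1)$. As $\sigma\to0$, both sides of (2) therefore tend to $1/(m+1)=d/(n+d)$. For $m=1$, every impression is tight and $\mathbb E\bar R(\hat\beta)\to1/2$. ∎

### A.6 Tools for fresh contexts

In the remaining proofs we change coordinates so that $\mathbb Eww^\top=I$. Then $\|\cdot\|$ is the Euclidean norm and $\mathbb E\|w\|^2=d$. Write $P$ for expectation and $P_n$ for the sample average. By the Paley–Zygmund inequality, Assumption 1 gives
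$$\Pr\big[|w\cdot u|\ge\|u\|/(2K)\big]\ge1/(4K^2). \tag{3}$$

We use the following standard facts [2, 13, 15, 22]. In (F2)–(F4), $\mathcal F$ is a class of functions with $|f|\le H$ and $Pf^2\le V$, and $Z=\sup_{f\in\mathcal F}|(P_n-P)f|$.

**(F1)** If $\psi$ is 1-Lipschitz and $\psi(0)=0$, symmetrization and contraction give
$$\mathbb E\sup_{\|u\|\le\delta}|(P_n-P)\psi(w\cdot u)|\le4\delta\sqrt{d/n}.$$

**(F2)** For each $f\in\mathcal F$, Bernstein's inequality gives $|(P_n-P)f|\le C(\sqrt{Vx/n}+Hx/n)$ with probability at least $1-2e^{-x}$. If $|\mathcal F|\le e^x$ and $x\ge1$, the same expression bounds $\mathbb EZ$.

**(F3)** Talagrand's concentration inequality gives $\mathbb EZ^2\le C\big((\mathbb EZ)^2+V/n+H^2/n^2\big)$.

**(F4)** If $\mathcal F$ has VC-subgraph dimension $O(d)$, then $\mathbb EZ\le CH\sqrt{d/n}$. Moreover, $\Pr[Z\ge\mathbb EZ+x]\le e^{-nx^2/(2H^2)}$.

We also use Talagrand's minoration for Bernoulli processes [21].

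**(F5)** Suppose $t_1,\dots,t_M\in\mathbb R^n$ have pairwise Euclidean distances at least $a$ and satisfy $\|t_k\|_\infty\le H$. For independent random signs $\zeta_i$,
$$\mathbb E\max_k\sum_i\zeta_it_{k,i}\ge c\min\{a\sqrt{\log M},\ a^2/H\}.$$

The next lemma limits how many impressions can be tight near a fixed model.

**Lemma 2.** *Suppose the density of $b^{(1)}$ given $w$ is at most $f$. Fix $\beta_0$, $\delta>0$ and $1\le j\le d$. Consider sets of $j$ impressions that have linearly independent contexts and are all tight for some $\beta$ with $\|\beta-\beta_0\|\le\delta$. The expected number of such sets is at most*
$$\big(12\,nf\delta\sqrt d/j^{3/2}\big)^j.$$

*Proof.* Fix a set $S$ of size $j$ and condition on linearly independent contexts $(w^i)_{i\in S}$. As $\beta$ ranges over the ball, the vector $(w^i\cdot\beta)_{i\in S}$ ranges over an ellipsoid. By Hadamard's inequality, its volume is at most $\omega_j\delta^j\prod_{i\in S}\|w^i\|$, where $\omega_j\le(2\pi e/j)^{j/2}$ is the volume of the unit ball.

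The top bids fall in this ellipsoid with probability at most $f^j$ times its volume. Now use $\mathbb E\|w\|\le\sqrt d$, the bound $\binom nj\le(en/j)^j$, and $e\sqrt{2\pi e}<12$. ∎

### A.7 Proof of Theorem 2

For $p\le1$ we have $1-\rho(p)\ge\min\{1-p,\alpha\}$, and $\rho(1)=1$. For $0\le x\le\sigma$,
$$\rho(1+x)=(1+x)(1-x/\sigma)\le1-\frac{3x}{4\sigma},$$
while $\rho(1+x)=0$ for $x>\sigma$. Thus $\beta^*=\beta^\circ$.

Write $u=\beta-\beta^*$ and $t=w\cdot u$, with positive and negative parts $t_+$ and $t_-$. Since $\mu\ge1$,
$$\operatorname{Reg}(\beta)\ge\mathbb E\min\{t_-,\alpha\}+\tfrac34\,\mathbb E\min\{t_+/\sigma,1\}. \tag{4}$$
The right side is at least $\frac34\mathbb E\min\{|t|,\alpha\}$. By (3),
$$\operatorname{Reg}(\beta)\ge c\min\{\|u\|,\alpha\}. \tag{5}$$

Let $\psi(x)=\max\{x,-K\}$. Each of the following events has probability at least $0.95$.

- Every $\beta$ whose tight contexts span at least $d/2$ dimensions has $\|u\|>\sigma d/(700n)$. This follows from Lemma 2 with $j=\lceil d/2\rceil$ and $f=1/\sigma$.
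- We have $\sup_{\|y\|\le1}|(P_n-P)\psi(w\cdot y)|\le1/(4K)$. This follows from (F1), Markov's inequality and $n\ge Cd$.

Assume both events, and let $\beta$ be as in (a). If $\|u\|\ge\alpha/K$, then (5) proves the claim. So suppose $\|u\|<\alpha/K$.

On a training impression, $\beta^*$ earns $\mu$ and $\beta$ earns at most $\max\{\mu+t,\mu-\alpha\}$. The difference is at most $\max\{t,-\alpha\}\le\|u\|\,\psi(t/\|u\|)$. Since $R_n(\beta)\ge R_n(\beta^*)$, we obtain $P_n\psi(t/\|u\|)\ge0$, and hence $P\psi(t/\|u\|)\ge-1/(4K)$.

The inequality $\psi(x)\le x+x^2/(4K)$ now gives $\mathbb Et\ge-\|u\|/(2K)$. By Assumption 1,
$$\mathbb Et_+=\tfrac12(\mathbb E|t|+\mathbb Et)\ge\|u\|/(4K).$$
Paley–Zygmund yields $\Pr[t\ge\|u\|/(8K)]\ge1/(64K^2)$. By (4) and the first event,
$$\operatorname{Reg}(\beta)\ge c\min\{\|u\|/\sigma,1\}\ge cd/n.$$

For (b), apply (5) if $\|\hat\beta-\beta^*\|\ge d/n$. Otherwise $\hat\beta$ is interior to the box, and Lemma 1 shows that (a) applies. ∎

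### A.8 Proof of Theorem 3

For a sample $z=(w,b^{(1)},b^{(2)})$, define
$$D_u(z)=r(w\cdot(\beta^*+u);b^{(1)},b^{(2)})-r(w\cdot\beta^*;b^{(1)},b^{(2)}),\qquad Z(u)=(P_n-P)D_u.$$
Abbreviate $\operatorname{Reg}(\beta^*+u)$ to $\ell(u)$. Then
$$R_n(\beta^*+u)-R_n(\beta^*)=Z(u)-\ell(u).$$

Say that a sample is *crossed* between two models if its top bid lies in the closed interval between their prices. We have $|D_u-D_{u'}|\le A$ and
$$|D_u-D_{u'}|\le|w\cdot(u-u')|+A\,\mathbf 1\{\text{crossed}\}. \tag{6}$$
The density bound therefore gives
$$P|D_u-D_{u'}|+P(D_u-D_{u'})^2\le C\min\{\|u-u'\|,1\}. \tag{7}$$

We first bound the fluctuations of $Z$ from above. Lemma 3 is what removes the usual logarithmic factor.

**Lemma 3.** *Fix $\beta_0$. Let $N(\beta_0)$ be the largest number of samples crossed between $\beta_0$ and $\beta_0+y$, over all $\|y\|\le d/n$. Then $\Pr[N(\beta_0)\ge k]\le e^{Cd-k}$ for all $k\ge1$.*

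*Proof.* Put $g_i=b_i^{(1)}-w^i\cdot\beta_0$, which is almost surely nonzero. Sample $i$ is crossed by $y$ exactly when $\operatorname{sgn}(g_i)\,w^i\cdot y\ge|g_i|$.

Suppose some $y$ with $\|y\|\le d/n$ crosses $k$ samples. Take the point of minimum norm satisfying these $k$ inequalities. It lies in the span of the active contexts. Hence it is the minimum-norm solution $y_S$ of the equations $w^i\cdot y=g_i$, $i\in S$, for some nonempty set $S$ with linearly independent contexts. This point has norm at most $d/n$ and crosses at least $k-d$ samples outside $S$.

For fixed $S$, the point $y_S$ depends only on the samples in $S$. Condition on them, and suppose $\|y_S\|\le d/n$. The other samples are crossed independently, each with probability at most $Ad/n$. The exponential moment bound shows that at least $k-d$ of them are crossed with probability at most $e^{2Ad+d-k}$.

By Lemma 2, the expected number of sets $S$ with $\|y_S\|\le d/n$ is at most
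$$\sum_{j=1}^d\big(12A(d/j)^{3/2}\big)^j\le e^{Cd}.$$
A union bound finishes the proof. ∎

**Lemma 4.** *For $d/n\le\delta\le1$, we have $\mathbb E\sup_{\|u\|\le\delta}Z(u)^2\le Cd\delta/n$. Also, $\mathbb E\sup_{u\in\mathbb R^d}Z(u)^2\le Cd/n$.*

*Proof.* By (F3) and (7), it suffices to prove the corresponding bounds on $\mathbb E\sup|Z|$. The subgraphs of the revenue functions are fixed Boolean combinations of halfspaces. The global bound therefore follows from (F4).

For the local bound, put $J=\lceil\log_2(n\delta/d)\rceil$. For $0\le j\le J$, take a $\delta2^{-j}$-net $\mathcal N_j$ of the ball of radius $\delta$, with $|\mathcal N_j|\le(3\cdot2^j)^d$ and $\mathcal N_0=\{0\}$. Link each point of $\mathcal N_j$ to a nearest point of $\mathcal N_{j-1}$. Applying (F2) and (7) to these links gives
$$\mathbb E\max_{u\in\mathcal N_J}|Z(u)|\le C\sum_{j=1}^J\Big(\sqrt{\frac{dj\,\delta2^{-j}}n}+\frac{dj}n\Big)\le C\Big(\sqrt{\frac{d\delta}n}+\frac{dJ^2}n\Big).$$

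Every $u$ in the ball is within $d/n$ of some $u_0\in\mathcal N_J$. By (6) and (7),
$$|Z(u)-Z(u_0)|\le\sup_{\|y\|\le d/n}P_n|w\cdot y|+\frac An\max_{u_1\in\mathcal N_J}N(\beta^*+u_1)+\frac{Cd}n.$$
The first term has expectation at most $5d/n$ by (F1). The second has expectation at most $Cd(J+1)/n$ by Lemma 3 and a union bound. Finally, $(J+1)^2\le C\sqrt{n\delta/d}$, so each term is $O(\sqrt{d\delta/n})$. ∎

**Lemma 5.** *For $\Lambda\ge1/2$, let $W_\Lambda=\sup_u\big(Z(u)-\Lambda\ell(u)\big)$. If $n\ge\max\{4,\Lambda\}d$, then $\mathbb EW_\Lambda\le C_1\Lambda^{-1/3}\varepsilon$, where $C_1$ does not depend on $\Lambda$.*

*Proof.* Put $\delta_0=(d/(n\Lambda^2))^{1/3}\in[d/n,1]$ and $\delta_k=2^k\delta_0$. By Lemma 4, the ball $\|u\|\le\delta_0$ contributes at most $C\sqrt{d\delta_0/n}=C\Lambda^{-1/3}\varepsilon$.

On the shell $\delta_{k-1}<\|u\|\le\min\{\delta_k,1\}$, we have $\ell(u)\ge\delta_{k-1}^2/A$. Using $(x-a)_+\le x^2/(4a)$ and Lemma 4, this shell contributes at most
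$$\frac{Cd\delta_k/n}{\Lambda\delta_{k-1}^2}\le C2^{-k}\Lambda^{-1/3}\varepsilon.$$
The region $\|u\|>1$ similarly contributes at most $Cd/(n\Lambda)$. Sum these bounds. ∎

We next show that some nearby model has a large advantage on the training data.

**Lemma 6.** *If $n\ge Cd$, then $\mathbb E\max_{\|u\|\le\sqrt\varepsilon}\big(Z(u)-\ell(u)\big)\ge c_2\varepsilon$ for a constant $c_2>0$.*

*Proof.* Put $\delta=\theta\sqrt\varepsilon$, where the constant $\theta\le1$ is chosen at the end. By taking $n/d$ large, we may assume that $\delta$ is small and $n\delta/d$ is large. The constants in the estimates below do not depend on $\theta$.

By a volume argument, there are $M=4^d$ points $u_1,\dots,u_M$ of norm at most $\delta$ with pairwise distances at least $\delta/4$. Write $D_k=D_{u_k}$.

*Separation.* Fix $k\ne l$ and put $\Delta=D_k-D_l$. By (3) and Chebyshev's inequality, with probability at least $1/(8K^2)$,
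$$|w\cdot(u_k-u_l)|\ge\delta/(8K),\qquad |w\cdot u_k|\le4K\delta,\qquad |w\cdot u_l|\le4K\delta.$$
For such $w$, both prices are within $1/A$ of $w\cdot\beta^*$. The top bid falls strictly between them with probability at least $\delta/(8KA)$. In that case one price earns at least $1/A$ and the other earns zero. Thus $\Pr[|\Delta|\ge1/A]\ge c\delta$.

By (7), $\Pr[|\Delta|\le1/(2A)]\ge1/2$. For independent samples $z,z'$, it follows that
$$\Pr\big[|\Delta(z)-\Delta(z')|\ge1/(2A)\big]\ge c\delta. \tag{8}$$

*Symmetrization.* Take independent pairs $(z_i,z_i')$ and independent signs $\zeta_i$. Define
$$Y_k=\sum_i\Big(\frac{D_k(z_i)+D_k(z_i')}2-PD_k\Big),\qquad t_{k,i}=\frac{D_k(z_i)-D_k(z_i')}2.$$
Using $\zeta_i$ to select one member of each pair shows that $(nZ(u_k))_k$ has the same distribution as $(Y_k+\sum_i\zeta_it_{k,i})_k$.

By (8), Chernoff's bound and a union bound over at most $16^d$ pairs, all distances $\|t_k-t_l\|_2$ are at least $c\sqrt{n\delta}$ with probability at least $7/8$.

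By (7), $\mathbb EY_k^2\le\tau^2$ for $\tau=C\sqrt{n\delta}$. Chebyshev's and Markov's inequalities show that, with probability at least $7/8$, at least half of the indices satisfy $Y_k\ge-4\tau$.

On the intersection of these two events, apply (F5) to those indices. There are at least $2^d$ of them, and $\|t_k\|_\infty\le A$. Outside the intersection, the expected maximum over the signs is at least $Y_1$. Hence
$$n\,\mathbb E\max_kZ(u_k)\ge c\sqrt{dn\delta}-5\tau.$$
This is at least $c'\sqrt{dn\delta}$ once $d$ exceeds a constant.

*Bounded dimension.* Let $S=n(Z(u_1)-Z(u_2))$, a sum of bounded independent centered variables. By (8), $\mathbb ES^2\ge cn\delta\ge1$, and therefore $\mathbb ES^4\le C(\mathbb ES^2)^2$. Hölder's inequality gives
$$n\,\mathbb E\max\{Z(u_1),Z(u_2)\}=\tfrac12\mathbb E|S|\ge c\sqrt{n\delta}.$$

So in every dimension, $\mathbb E\max_kZ(u_k)\ge c\sqrt{d\delta/n}=c\sqrt\theta\,\varepsilon$. On the other hand, $\ell(u_k)\le A\theta^2\varepsilon$. A sufficiently small constant $\theta$ proves the lemma. ∎

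*Proof of Theorem 3.* Write $\tilde u=\tilde\beta-\beta^*$. For (a), take the constant in the optimality tolerance to be at most $c_2/2$. Lemmas 5 and 6 give
$$\frac{c_2\varepsilon}2\le\mathbb E\big[Z(\tilde u)-\ell(\tilde u)\big]\le C_1\Lambda^{-1/3}\varepsilon+\Lambda\,\mathbb E\ell(\tilde u).$$
Choose a constant $\Lambda\ge1$ with $C_1\Lambda^{-1/3}\le c_2/4$. Then $\mathbb E\ell(\tilde u)\ge c_2\varepsilon/(4\Lambda)$.

For (b), we have $0\le Z(\tilde u)-\ell(\tilde u)\le W_{1/2}-\ell(\tilde u)/2$. Apply Lemma 5. ∎

### A.9 Proof of Proposition 3

Let $m=\lfloor n/2\rfloor$ and $\bar\xi=\mathbb E\xi_1$. We use the small-ball argument of [14]. By (3) and (F4), there is an event $\math'E$ of probability at least $1-e^{-cn}$, which we denote by $\mathcal E$, on which every $u$ has $|w\cdot u|\ge\|u\|/(2K)$ on at least a $1/(8K^2)$ fraction of the first $m$ samples. On $\mathcal E$, we have $P_m(w\cdot u)^2\ge c\|u\|^2$ for all $u$.

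Put $h=\beta_{\rm LS}-\bar\xi\beta^\circ$ and $g=P_m[\mu(\xi_1-\bar\xi)w]$. The normal equations give $P_m(w\cdot h)^2=g\cdot h$, so $\|h\|\le C\|g\|$ on $\mathcal E$. Since $\mathbb E\|g\|^2\le4\operatorname{Var}(\xi_1)\,d/m$,
$$\mathbb E\big[\|h\|^2\mathbf 1_{\mathcal E}\big]\le C\operatorname{Var}(\xi_1)\,d/n. \tag{9}$$

*Part (a).* Put $\gamma=\sigma^{2/3}$ and $t=w\cdot(\beta_{\rm LS}-\beta^\circ)$ for a fresh context $w$. If $|t|\le\gamma$, the price $(1-\gamma)(\mu+t)$ lies in $[\mu-3\gamma,\mu]$. It sells and loses at most $3\gamma$. Otherwise the loss is at most $2$.

By (9), $\bar\xi=1+\sigma/2$ and $\|\beta^\circ\|\le2$, we have $\mathbb E[t^2\mathbf 1_{\mathcal E}]\le C\sigma^2$. Chebyshev's inequality bounds the expected regret by $3\gamma+C\sigma^2/\gamma^2+2e^{-cn}$, as claimed.

*Part (b).* Assumption 2 gives $p^*\le A$ and $1/(4A)\le\bar\xi\le A$. So some grid point $q_0$ is within $1/n$ of $p^*/\bar\xi$, and
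$$\operatorname{Reg}(q_0\beta_{\rm LS})\le C(\|h\|^2+n^{-2}).$$

Condition on the first $m$ samples, and define $Z$ from the remaining ones. By (7) and Assumption 2, $PD_u^2\le C\sqrt{\ell(u)}$. Apply (F2) to each of the $n^2+1$ candidates $u=q\beta_{\rm LS}-\beta^*$. With probability at least $1-1/n$, all of them satisfy
$$|Z(u)|\le C\Big(\ell(u)^{1/4}\sqrt{\frac{\log n}n}+\frac{\log n}n\Big)\le\frac{\ell(u)}2+C\Big(\frac{\log n}n\Big)^{2/3},$$
where the last step is Young's inequality.

The selected model then has regret at most $3\operatorname{Reg}(q_0\beta_{\rm LS})+C(\log n/n)^{2/3}$. Take expectations using (9), and bound the regret by $A$ on the exceptional events. ∎
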